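# Kaczmarz–Fourier Series on Cantor Sets: Sharp Convergence Rates and Acceleration by Under-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a singular probability measure $\mu$ on the circle and any relaxation parameter $\lambda\in(0,2)$, the Kaczmarz algorithm expands every $f\in L^2(\mu)$ in a Fourier series. We determine how fast these series converge, and which step sizes are best, when $\mu$ is Ahlfors regular of dimension $0<d<1$. Up to a unitary factor and an explicit error in operator norm, $n$ steps act as one fixed self-adjoint semigroup run for time $n(2-\lambda)/\lambda$. Under-relaxation therefore accelerates the algorithm, even without noise. For targets of Hölder exponent $s<1-d$, the worst-case error has order $n^{-s/(2-d)}$ for each fixed $\lambda$, order $n^{-s/(1+s)}$ for the best constant step size, and order $n^{-s}$ for the best nonincreasing schedule. No schedule improves the last rate by more than a power of $\log n$. We also prove matching inverse theorems in Besov spaces.

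## 1. Introduction

The step size of an online method settles a conflict between fitting the present observation and preserving what earlier observations have taught. Its effect can be measured by the regret, which adds up the prediction errors, or by the distance from the last iterate to the target. Small steps are usually justified by noise. With exact data it seems wasteful to leave part of an observed error uncorrected.

A basic infinite-dimensional test case is the Kaczmarz algorithm for the exponentials $\{e^{2\pi inx}\}_{n\ge0}$ in $L^2(\mu)$, with $\mu$ singular. Kwapień and Mycielski [1] proved that it converges for $\lambda=1$. Herr and Weber [2] developed the resulting Fourier series, whose existence goes back to Poltoratski [3]. Recently Jeong, Jorgensen, Kwon and Song [4] proved convergence for every $\lambda\in(0,2)$. They also showed that the total regret equals $\|f\|^2/[\lambda(2-\lambda)]$, which is smallest at $\lambda=1$ and is unchanged by $\lambda\mapsto2-\lambda$.

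Thus each $f$ has a one-parameter family of Fourier expansions. *Which of them converges fastest, and how fast?* We answer this for Ahlfors regular measures of dimension $d\in(0,1)$, such as the middle-third and quarter Cantor measures. There are three main results.

- **Relaxation changes the clock.** Up to $O(n^{-(1-d)/(2-d)})\|f\|$, the error after $n$ steps with parameter $\lambda$ has the same norm as the error after $\lceil n(2-\lambda)/\lambda\rceil$ classical steps. In this sense $\lambda=1/2$ is nine times as fast as $\lambda=3/2$, although the two have the same total regret.

- **Sharp rates for a constant step size.** We give two-sided bounds on Hölder classes, uniformly in $n$ and $\lambda$. Smoothness beyond $1-d$ does not improve the worst-case rate. For fixed $\lambda$, even the expansion of $e^{-2\pi ix}$ has error of exact order $n^{-(1-d)/(2-d)}$.

- **Decreasing step sizes give a better exponent.** For Hölder exponent $s<1-d$, the worst-case errors have the following exact orders.

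| Step sizes | Best choice | Error | $d=\frac12,\ s=\frac14$ |
|---|---|---|---|
| Fixed | all have the same order | $n^{-s/(2-d)}$ | $n^{-1/6}$ |
| Constant, tuned to $n$ | $\lambda\asymp n^{-(1-d-s)/(1+s)}$ | $n^{-s/(1+s)}$ | $n^{-1/5}$ |
| Nonincreasing | $\lambda_k\sim 2Kk^{-(1-d)}$, $K$ large | $n^{-s}$ | $n^{-1/4}$ |

The convergence theorems in [1–4] give no rate. Other recent work concerns stability under noise [5], a summability condition for convergence with variable step sizes [6], and the failure of unconditional convergence [7]. We know of no earlier determination of the rate for a singular continuous measure, even at $\lambda=1$. The nearest quantitative results we know are Ahern's estimates for the mean modulus of singular inner functions of Cantor type [8].

Our analysis borrows several classical ideas. The basis in Section 2 is a Clark basis [9]. The fact that a rank-one perturbation of a Cantor measure has one eigenvalue in each gap belongs to Aronszajn–Donoghue theory; see [10]. The Besov spaces are those of Jonsson and Wallin [11]. For variable step sizes we follow moving eigenvectors, as in the adiabatic theorem [12].

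### 1.1 Organization

Section 2 constructs an orthonormal basis indexed by the gaps of the support and relates it to smoothness. Section 3 proves the semigroup approximation. Sections 4 and 5 treat constant and decreasing step sizes, and Section 6 gives lower bounds for schedules. Two elementary lemmas are proved in the Appendix.

## 2. The Relaxed Kaczmarz Algorithm for Ahlfors Regular Measures

Let $\mu$ be a Borel probability measure on the unit circle $\mathbb T$, with support $E$. Write $B(w,r)$ for the closed disc with center $w$ and radius $r$.

**Assumption 2.1.** There are $0<d<1$ and $C_\mu\ge1$ such that
$$C_\mu^{-1}r^d\le\mu(B(x,r))\le C_\mu r^d\qquad(x\in E,\ 0<r\le2).$$

This assumption is in force throughout. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$, $C_\mu$ and, where it appears, the smoothness $s$.

Let $\langle f,g\rangle=\int\bar fg\,d\mu$ and $e_n(z)=z^n$, and let $P_n$ be the orthogonal projection onto $e_n$. The algorithm with step sizes $\lambda_n$ is
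$$f_0=0,\qquad f_{n+1}=f_n+\lambda_n\langle e_n,f-f_n\rangle e_n .$$
Its error is $f-f_n=\widetilde T_nf$, where $\widetilde T_n=(I-\lambda_{n-1}P_{n-1})\cdots(I-\lambda_0P_0)$.

Let $U$ be multiplication by $z$, and put $S_\lambda=U^{-1}(I-\lambda P_0)$. Since $P_k=U^kP_0U^{-k}$,
$$\widetilde T_n=U^nS_{\lambda_{n-1}}\cdots S_{\lambda_0}.\tag{2.1}$$
We will use the energy identity behind the regret formula of [4]:
$$\|g\|^2-\|S_\lambda g\|^2=\lambda(2-\lambda)|\langle1,g\rangle|^2.\tag{2.2}$$
We always write
$$u=\frac{2-\lambda}{\lambda},\qquad u_k=\frac{2-\lambda_k}{\lambda_k}.$$

### 2.1 Preliminaries on the Cauchy transform

For $w\in\mathbb C\setminus E$ define
$$k_w(z)=\frac1{1-\bar wz},\qquad N_f(w)=\langle k_w,f\rangle,\qquad H(w)=2N_1(w)-1=\int\frac{z+w}{z-w}\,d\mu(z).$$
The function $H$ has positive real part in the unit disc and is purely imaginary on $\mathbb T\setminus E$. For $z\in E$,
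$$|k_w(z)|=\frac1{|z-w|},\qquad|k_w(z)-k_{w'}(z)|=\frac{|w-w'|}{|z-w|\,|z-w'|}.\tag{2.3}$$
Summing Assumption 2.1 over dyadic annuli gives
$$\int_{|z-w|\ge r}|z-w|^{-p}\,d\mu(z)\lesssim r^{d-p}\qquad(w\in\mathbb C,\ p=1,2).\tag{2.4}$$

Let $0<\lambda\le2$. Applying $wN_{\bar zg}(w)=N_g(w)-\langle1,g\rangle$ to $g=f-\lambda\langle1,f\rangle$ gives
$$wN_{S_\lambda f}(w)=N_f(w)-\frac\lambda2\bigl(u+H(w)\bigr)\langle1,f\rangle.\tag{2.5}$$
Apply this to $S_\lambda^nf$, multiply by $w^n$, and sum. We recover the normalized $\lambda$-transform of [4]:
$$\lambda\sum_{n\ge0}\langle1,S_\lambda^nf\rangle w^n=\frac{2N_f(w)}{u+H(w)}\qquad(|w|<1).\tag{2.6}$$

If $H(\zeta)=-u$ and $\zeta^*=1/\bar\zeta$, then
$$N_{S_\lambda f}(\zeta)=\zeta^{-1}N_f(\zeta),\qquad S_\lambda k_{\zeta^*}=\zeta^{-1}k_{\zeta^*}.\tag{2.7}$$
The first identity is (2.5). The second follows from $k_{\zeta^*}(z)=\zeta/(\zeta-z)$ and $\langle1,k_{\zeta^*}\rangle=1-N_1(\zeta)=1/\lambda$.

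### 2.2 The gap basis

A *gap* is a component of $\mathbb T\setminus E$. Let $Z$ be the set of zeros of $H$ in the gaps. For $\xi\in Z$ put
$$\delta_\xi=\operatorname{dist}(\xi,E),\qquad\gamma_\xi=\frac1{2\|k_\xi\|^2},\qquad\psi_\xi=\sqrt{2\gamma_\xi}\,k_\xi .$$
For $r$ in the set $\{2,1,\frac12,\dots\}$ of *dyadic* numbers, let $Z_r=\{\xi\in Z:r/2<\delta_\xi\le r\}$. Sums over scales are always dyadic.

**Lemma 2.2 (Geometry of the zeros).**

(i) *Each gap contains exactly one $\xi\in Z$, and its length is comparable to $\delta_\xi$. Moreover $\gamma_\xi\asymp\delta_\xi^{2-d}$ and $\xi H'(\xi)=-1/\gamma_\xi$.*

(ii) *Distinct zeros satisfy $|\xi-\xi'|\ge\delta_\xi$. The discs $B(\xi,2r)$, $\xi\in Z_r$, have mass $\gtrsim r^d$ and bounded overlap. For $w\in\mathbb T$ and $p=1,2$,*
$$\sum_{\xi\in Z_r,\ |w-\xi|\ge r/8}|w-\xi|^{-p}\lesssim r^{-p}.\tag{2.8}$$

(iii) *For every $0<\delta\le2$ there is a dyadic $r\in[c\delta,\delta]$ with $\#Z_r\asymp r^{-d}$.*

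The proof is in Appendix A. When $w\in E$, the sum in (2.8) runs over all of $Z_r$.

**Lemma 2.3.** *The functions $\psi_\xi$, $\xi\in Z$, form an orthonormal basis of $L^2(\mu)$. The unitary operator $V=S_2$ satisfies $V\psi_\xi=\bar\xi\psi_\xi$.*

*Proof.* The eigenvalue equation is (2.7) with $u=0$. A reducing subspace of $V$ containing $1$ reduces $P_0$, and hence $U$. So $1$ is cyclic for $V$.

Let $\sigma$ be the spectral measure of $V^*$ at the vector $1$. By (2.6), the Herglotz integral of $\sigma$ is $1/H$. This function is analytic and purely imaginary on $\mathbb T\setminus(E\cup Z)$, so $\sigma$ is carried by the Lebesgue null set $E\cup Z$.

For every $x\in E$ we have $\operatorname{Re}H(tx)\gtrsim(1-t)^{d-1}$, so $1/H(tx)\to0$ as $t\uparrow1$. On the other hand, the Poisson integral of a singular measure tends radially to infinity almost everywhere with respect to that measure, because its symmetric derivative does [13, Theorem 7.15]. Hence $\sigma(E)=0$. Thus $V$ has simple pure point spectrum, and the $\psi_\xi$ exhaust its eigenvectors. ∎

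Define a positive compact operator $\Gamma$, independent of $\lambda$, by
$$\Gamma\psi_\xi=\gamma_\xi\psi_\xi .$$
Let $\Delta_r$ and $\Pi_\delta$ be the orthogonal projections onto the closed spans of $\{\psi_\xi:\xi\in Z_r\}$ and $\{\psi_\xi:\delta_\xi\le\delta\}$.

We will also use the majorant
$$M_rg(x)=\sum_{\xi\in Z_r}|\langle\psi_\xi,g\rangle|\,\sqrt{\gamma_\xi}\,|x-\xi|^{-2}\qquad(x\in E).$$
By Cauchy–Schwarz and (2.8), $(M_rg(x))^2\lesssim r^{-2}\sum_{\xi\in Z_r}|\langle\psi_\xi,g\rangle|^2|\psi_\xi(x)|^2$. Therefore
$$\|M_rg\|\lesssim r^{-1}\|\Delta_rg\|.\tag{2.9}$$

### 2.3 Smoothness in the gap basis

**Definition 2.4.** For $0<s\le1$, let
$$\|f\|_{\mathrm{Lip}_s}=\sup_E|f|+\sup_{x\ne y\in E}\frac{|f(x)-f(y)|}{|x-y|^s}.$$
The Besov space $B^s=B^s_{2,\infty}(\mu)$ has norm $\|f\|_{B^s}=\|f\|+\sup_{0<\rho\le2}\rho^{-s}\omega(f,\rho)$, where
$$\omega(f,\rho)^2=\rho^{-d}\iint_{|x-y|\le\rho}|f(x)-f(y)|^2\,d\mu(x)\,d\mu(y).$$

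Assumption 2.1 gives $\|f\|_{B^s}\lesssim\|f\|_{\mathrm{Lip}_s}$ and $\omega(f,\rho)\lesssim\|f\|$.

**Proposition 2.5.** *For $f\in L^2(\mu)$,*
$$\|\Delta_rf\|\lesssim r^{1-d}\Bigl(\|f\|+\sum_{\rho\ge r}\rho^{d-1}\omega(f,\rho)\Bigr),\tag{2.10}$$
$$\omega(f,\rho)\lesssim\sum_r\min\{1,\rho/r\}\,\|\Delta_rf\|.\tag{2.11}$$
*Consequently $\|f\|_{B^s}\asymp\sup_{\delta>0}\delta^{-s}\|\Pi_\delta f\|$ for $s<1-d$, while $\|\Pi_\delta f\|\lesssim\delta^{1-d}\|f\|_{B^s}$ for $s>1-d$.*

*Proof.* Let $\xi\in Z_r$ and $x\in E\cap B(\xi,2r)$. We have $N_1(\xi)=1/2$, and $|z-x|+r\le7|z-\xi|$ for $z\in E$. Subtracting $f(x)$ inside the Cauchy integral gives
$$|N_f(\xi)|\le\tfrac12|f(x)|+7J(x),\qquad J(x)=\int\frac{|f(z)-f(x)|}{|z-x|+r}\,d\mu(z).$$
Square, average over $x\in B(\xi,2r)$, multiply by $2\gamma_\xi$, and sum over $Z_r$. Lemma 2.2 yields $\|\Delta_rf\|\lesssim r^{1-d}(\|f\|+\|J\|)$. Next,
$$J(x)\lesssim\sum_{\rho\ge r}\rho^{-1}\int_{B(x,\rho)}|f(z)-f(x)|\,d\mu(z).$$
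By Cauchy–Schwarz, the last integral has $L^2(\mu)$ norm $\lesssim\rho^d\omega(f,\rho)$. This proves (2.10).

For (2.11), let $g=\Delta_rf$ and $\rho\le r$. If $x,y\in E$ and $|x-y|\le\rho$, then for $\xi\in Z_r$,
$$|k_\xi(x)-k_\xi(y)|=\frac{|x-y|}{|x-\xi|\,|y-\xi|}\le\frac{3\rho}{|x-\xi|^2}.$$
Hence $|g(x)-g(y)|\lesssim\rho M_rg(x)$, and (2.9) gives $\omega(g,\rho)\lesssim(\rho/r)\|g\|$. For $\rho>r$ use $\omega(g,\rho)\lesssim\|g\|$. Summing over $r$ proves (2.11). The remaining assertions follow by summing geometric series. ∎

Our lower bounds use the following test functions. Take $r$ as in Lemma 2.2(iii) and numbers $|a_\xi|\le1$, at least half of which have modulus one. Then
$$g_a=r^{1+s}\sum_{\xi\in Z_r}a_\xi k_\xi\quad\text{satisfies}\quad\|g_a\|\asymp r^s,\qquad\|g_a\|_{\mathrm{Lip}_s}\lesssim1.\tag{2.12}$$
The first estimate follows from orthogonality. For the second, (2.8) and Cauchy–Schwarz give $|g_a|\lesssim r^s$ and $|g_a(x)-g_a(y)|\lesssim r^{s-1}|x-y|$ on $E$.

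## 3. The Relaxation Parameter as a Change of Clock

In Sections 3 and 4 the step size is a constant $\lambda\in(0,2)$, and $S=S_\lambda$. The *resolution* after $n\ge1$ steps is
$$\ell=(nu)^{-1/(2-d)}.$$
It satisfies
$$nu\gamma_\xi\asymp(\delta_\xi/\ell)^{2-d},\qquad u\ell^{1-d}=\frac1{n\ell}.\tag{3.1}$$

**Theorem 3.1 (Semigroup approximation).** *For all $n\ge1$ and $\lambda\in(0,2)$,*
$$\bigl\|\widetilde T_n-U^nV^ne^{-nu\Gamma}\bigr\|\le\frac C{n\ell}=C\Bigl(\frac u{n^{1-d}}\Bigr)^{1/(2-d)}.$$

**Corollary 3.2.** *Let $T_m$ be the error operator for $\lambda=1$. For each $\lambda\in(0,2)$ there is a constant $C_\lambda$ such that, for all $f$ and $n\ge1$,*
$$\Bigl|\,\|\widetilde T_nf\|-\|T_{\lceil nu\rceil}f\|\,\Bigr|\le C_\lambda\,n^{-(1-d)/(2-d)}\|f\|.$$

*Proof.* Apply the theorem to both operators, and use $\|e^{-t\Gamma}-e^{-\lceil t\rceil\Gamma}\|\le1/t$. ∎

**Remark 3.3 (Why smaller steps are faster).** Each small gap carries an eigenvector $k_{\zeta^*}$ close to $k_\xi$. Its residual $\langle1,k_{\zeta^*}\rangle$ equals $1/\lambda$, so stronger corrections make this component harder to see. By (2.2), one step removes from it the energy $\lambda(2-\lambda)/\lambda^2=u$, which increases as $\lambda$ decreases. The effect is that of an overdamped oscillator.

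### 3.1 The slowly decaying eigenvectors

For a small constant $\eta>0$, put $L(u)=(\eta/u)^{1/(1-d)}$, with $L(0)=\infty$.

**Lemma 3.4.** *One can fix $\eta$ so that the following holds for every $u\ge0$.*

(i) *If $\delta_\xi\le L(u)$, the equation $H(\zeta)=-u$ has a solution*
$$\zeta_\xi=\xi\exp\bigl(u\gamma_\xi(1+\theta_\xi)\bigr)\in B(\xi,\delta_\xi/4),\qquad|\theta_\xi|\le\min\{\tfrac12,\,Cu\delta_\xi^{1-d}\}.$$

(ii) *Define*
$$\Psi_uk_\xi=k_{\zeta_\xi},\qquad\Phi_uk_\xi=k_{\zeta_\xi^*},\qquad D_uk_\xi=\zeta_\xi^{-1}k_\xi$$
*for $\delta_\xi\le L(u)$, and let these operators vanish on the other $k_\xi$. They are bounded, $\|D_u\|\le1$, $\Psi_0=\Phi_0=I$, and*
$$\Psi_u^*S_\lambda=D_u\Psi_u^*,\qquad S_\lambda\Phi_u=\Phi_uD_u.\tag{3.2}$$

(iii) *For $0\le u'\le u$ and $\delta\le L(u)$,*
$$\|(\Psi_u-\Psi_{u'})\Pi_\delta\|+\|(\Phi_u-\Phi_{u'})\Pi_\delta\|\le C(u-u')\delta^{1-d}.\tag{3.3}$$
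*Both $\Psi_u$ and $\Phi_u$ are within $1/4$ of $\Pi_{L(u)}$ in norm.*

*Proof.* The function $h(v)=-\gamma_\xi H(\xi e^v)$ is analytic for $|v|<\delta_\xi/8$. By Lemma 2.2(i) and (2.4), it satisfies $h(0)=0$, $h'(0)=1$ and $|h|\lesssim\delta_\xi$. Cauchy's estimates give $|h''|\lesssim1/\delta_\xi$ on the disc of half the radius. Hence $h$ has an inverse on $|y|\le c\delta_\xi$, with
$$|(h^{-1})'|\le2,\qquad h^{-1}(y)=y+O(|y|^2/\delta_\xi).$$
Since $u\gamma_\xi/\delta_\xi\asymp u\delta_\xi^{1-d}\le\eta$, we may set $\zeta_\xi=\xi\exp(h^{-1}(u\gamma_\xi))$ if $\eta$ is small. This proves (i).

Both $\zeta_\xi$ and $\zeta_\xi^*$ lie in $B(\xi,\delta_\xi/4)$, and both are $C\gamma_\xi$-Lipschitz functions of $u$. For $g$ in the range of $\Delta_r\Pi_\delta$, (2.3) therefore gives
$$|(\Psi_u-\Psi_{u'})g|\lesssim(u-u')\,r^{2-d}M_rg.$$
By (2.9), the norm of this function is $\lesssim(u-u')r^{1-d}\|g\|$. The same holds for $\Phi$. Summing over $r<2\delta$ proves (3.3), with $C$ independent of $\eta$.

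For $u>0$, taking $u'=0$ and $\delta=L(u)$ shows that both operators are within $C\eta$ of $\Pi_{L(u)}$. We fix $\eta$ so that $C\eta\le1/4$. Finally, (3.2) restates (2.7), and $|\zeta_\xi|\ge1$ by (i). ∎

For the rest of Sections 3 and 4 we abbreviate these objects to $L,\Psi,\Phi,D$.

### 3.2 Decay on the complementary subspace

**Lemma 3.5.** *If $\Psi^*f=0$, then $\|S^nf\|\lesssim(nL)^{-1/2}\|f\|$ for $n\ge1$.*

*Proof.* **Step 1. Reduction to the large gaps.** By (3.2), $\ker\Psi^*$ is invariant under $S$. Every $g$ in this kernel satisfies $\|\Pi_Lg\|\le\|g\|/4$. Since $\|S^nf\|$ is nonincreasing, it suffices to prove
$$\sum_{n\ge0}\|(I-\Pi_L)S^nf\|^2=\sum_{\delta_\xi>L}2\gamma_\xi\sum_{n\ge0}|N_{S^nf}(\xi)|^2\lesssim L^{-1}\|f\|^2.\tag{3.4}$$

**Step 2. A generating function.** By (2.6) and (2.2), the function
$$G(w)=\frac{u\,wN_f(w)}{u+H(w)}=\frac{2-\lambda}2\sum_{n\ge0}\langle1,S^nf\rangle w^{n+1}$$
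lies in the Hardy space $H^2$, with $\|G\|_{H^2}^2\le\frac u4\|f\|^2$. It extends analytically across the gaps, because $|u+H|\ge u$ there, and $G(\xi)=\xi N_f(\xi)$.

At the point $\xi$, identity (2.5) reads
$$\xi N_{S^{n+1}f}(\xi)=N_{S^nf}(\xi)-\tfrac{2-\lambda}2\langle1,S^nf\rangle.$$
Multiplying by $w^{n+1}$ and summing, we find
$$X_\xi(w):=\sum_{n\ge0}N_{S^nf}(\xi)w^n=\frac{G(w)-G(\xi)}{w-\xi}.$$
Thus $X_\xi\in H^2$. By Parseval's identity we must bound $\sum_{\delta_\xi>L}\gamma_\xi\int_{\mathbb T}|X_\xi|^2|dw|$. We split each integral at the arc $I_\xi=\mathbb T\cap B(\xi,\delta_\xi/4)$.

**Step 3. Away from the zero.** Off $I_\xi$ we use
$$|X_\xi(w)|^2\le2\,\frac{|G(w)|^2+|N_f(\xi)|^2}{|w-\xi|^2}.$$
By (2.8), the terms containing $G$ contribute $\lesssim r^{-d}u\|f\|^2$ when summed over $Z_r$. The other terms contribute $\lesssim r^{-1}\|\Delta_rf\|^2$. Since $u=\eta L^{d-1}$, the sum over $r>L$ is $\lesssim L^{-1}\|f\|^2$.

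**Step 4. Near the zero.** Put $b_\xi=\int|f(z)|\,|z-\xi|^{-2}d\mu(z)$. On $I_\xi$ we have
$$|N_f'|\lesssim b_\xi,\qquad|N_f|\lesssim|N_f(\xi)|+\delta_\xi b_\xi,\qquad\frac{|H'|}{u}\lesssim\frac{\delta_\xi^{d-2}}u\lesssim\frac1{\delta_\xi}.$$
The last inequality uses $\delta_\xi>L$. Differentiating $G$ and using $|u+H|\ge u$, we obtain
$$\sup_{I_\xi}|X_\xi|\lesssim\sup_{I_\xi}|G'|\lesssim\frac{|N_f(\xi)|}{\delta_\xi}+b_\xi .$$
Cauchy–Schwarz gives $\gamma_\xi b_\xi^2\le\frac12\int|f|^2|z-\xi|^{-2}d\mu$. So $\sum_{\xi\in Z_r}\gamma_\xi b_\xi^2\lesssim r^{-2}\|f\|^2$ by (2.8). The arcs $I_\xi$ with $\xi\in Z_r$ have length $\lesssim r$, so together they contribute $\lesssim r^{-1}\|f\|^2$. Summing over $r>L$ completes the proof of (3.4). ∎

### 3.3 Proof of Theorem 3.1

Put $\varepsilon=1/(n\ell)=\eta(\ell/L)^{1-d}$. By (2.1), we must show that $\|S^n-V^ne^{-nu\Gamma}\|\lesssim\varepsilon$. Both operators are contractions, so we may assume $\ell\le L$.

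**Step 1. Splitting the operator.** Consider $W=\Psi^*\Phi$ on the range of $\Pi_L$. It is within $9/16$ of the identity there, so it has a uniformly bounded inverse. Let $Q=\Phi W^{-1}\Psi^*$. Then $\Psi^*(I-Q)=0$. Since $nL=\eta^{-1}(L/\ell)^{2-d}$, Lemma 3.5 gives
$$\|S^n(I-Q)\|\lesssim(\ell/L)^{1-d/2}\lesssim\varepsilon .$$
By (3.2), the other part is $S^nQ=\Phi D^nW^{-1}\Psi^*$.

**Step 2. Replacing the eigenvectors by the gap basis.** Write
$$S^nQ-D^n=(\Phi-\Pi_L)D^nW^{-1}\Psi^*+D^n(W^{-1}-\Pi_L)\Psi^*+D^n(\Psi^*-\Pi_L).$$
Lemma 3.4(i) and (3.1) give $\|D^n\Delta_r\|\le e^{-c(r/\ell)^{2-d}}$. By (3.3), the first and third terms have norm at most
$$C\sum_ru\,r^{1-d}e^{-c(r/\ell)^{2-d}}\lesssim u\ell^{1-d}=\varepsilon .$$

For the middle term, (3.2) shows that $W$ commutes with $D$. The numbers $\zeta_\xi$ are distinct, because the discs $B(\xi,\delta_\xi/4)$ are disjoint. Hence $W$ is diagonal. Its entries are $\langle\Psi\psi_\xi,\Phi\psi_\xi\rangle=1+O(u\delta_\xi^{1-d})$, so the middle term is also $O(\varepsilon)$.

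**Step 3. Replacing the eigenvalues.** Let $t_\xi=nu\gamma_\xi\asymp(\delta_\xi/\ell)^{2-d}$. If $\delta_\xi\le L$, then
$$|\zeta_\xi^{-n}-\bar\xi^{\,n}e^{-t_\xi}|\le|\theta_\xi|\,t_\xi e^{-t_\xi/2}\lesssim\varepsilon\,(\delta_\xi/\ell)^{1-d}\,t_\xi e^{-t_\xi/2}\lesssim\varepsilon .$$
If $\delta_\xi>L$, then $e^{-t_\xi}\le e^{-c(L/\ell)^{2-d}}\lesssim\varepsilon$. Thus $\|D^n-V^ne^{-nu\Gamma}\|\lesssim\varepsilon$. Combining the three steps proves the theorem. ∎

## 4. Sharp Convergence Rates with Step Size $\lambda\in(0,2)$

Define the worst-case error
$$\mathcal E_s(n,\lambda)=\sup\{\|\widetilde T_nf\|:\|f\|_{\mathrm{Lip}_s}\le1\}.$$

**Theorem 4.1 (Two-sided error bound).** *Let $0<s\le1$ with $s\ne1-d$, and put $s_*=\min\{s,1-d\}$. Uniformly in $n\ge1$ and $\lambda\in(0,2)$,*
$$\mathcal E_s(n,\lambda)\asymp\min\Bigl\{1,\ \ell^{s_*}+\frac1{n\ell}\Bigr\},\qquad\ell=\Bigl(\frac{\lambda}{n(2-\lambda)}\Bigr)^{1/(2-d)}.$$
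*For the single target $e_{-1}(z)=\bar z$,*
$$\|\widetilde T_ne_{-1}\|\asymp\min\Bigl\{1,\ \ell^{1-d}+\frac1{n\ell}\Bigr\}.\tag{4.1}$$

*Proof.* **Step 1. Upper bounds.** If $\|f\|_{\mathrm{Lip}_s}\le1$, Proposition 2.5 gives
$$\|e^{-nu\Gamma}f\|\lesssim\sum_rr^{s_*}e^{-c(r/\ell)^{2-d}}\lesssim\ell^{s_*}.$$
Now apply Theorem 3.1 and $\|\widetilde T_n\|\le1$. The case $s=1$ covers $e_{-1}$.

**Step 2. The lower bound in (4.1).** We have $N_{e_{-1}}(w)=(N_1(w)-1)/w$, so $N_{e_{-1}}(\zeta_\xi)=-1/(\lambda\zeta_\xi)$. By (3.2),
$$\|S^ne_{-1}\|^2\gtrsim\|D^n\Psi^*e_{-1}\|^2=\frac2{\lambda^2}\sum_{\delta_\xi\le L}\gamma_\xi|\zeta_\xi|^{-2n-2}.$$
For $\delta_\xi\le\ell$ the last factor is $\gtrsim1$. Lemma 2.2(iii) therefore gives
$$\|S^ne_{-1}\|\gtrsim\lambda^{-1}\min\{\ell,L,1\}^{1-d}.$$
Since $2/\lambda=1+u$, we have
$$\frac{2\ell^{1-d}}\lambda=\ell^{1-d}+\frac1{n\ell},\qquad\frac{2L^{1-d}}\lambda\ge\eta,\qquad\frac2\lambda\ge1 .$$
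This proves (4.1).

**Step 3. Rough targets.** Step 2 gives the lower bound for $\mathcal E_s$ unless $s<1-d$ and $1/n\le\ell\le1$. In that case it still gives $\mathcal E_s\gtrsim1/(n\ell)$. Take $g_a$ from (2.12) with $r\asymp\ell$. Then $\|e^{-nu\Gamma}g_a\|\gtrsim\ell^s$. By Theorem 3.1,
$$\ell^s\lesssim\mathcal E_s+\frac1{n\ell}\lesssim\mathcal E_s .\qquad∎$$

**Corollary 4.2 (Choice of a constant step size).** *Let $s$ be as in Theorem 4.1. For fixed $\lambda$ we have $\mathcal E_s(n,\lambda)\asymp n^{-s_*/(2-d)}$, with constants depending on $\lambda$. Moreover,*
$$\inf_{0<\lambda<2}\mathcal E_s(n,\lambda)\asymp n^{-s_*/(1+s_*)}.$$
*As $n\to\infty$, this order is attained precisely when $(2-\lambda)/\lambda\asymp n^{(1-d-s_*)/(1+s_*)}$.*

*Proof.* The two terms in Theorem 4.1 balance at $\ell\asymp n^{-1/(1+s_*)}$, and $u=\ell^{d-2}/n$. ∎

**Remark 4.3 (The coefficients $\alpha_n^{(\lambda)}$).** In [4], effectiveness for $\lambda\ne1$ is shown to be equivalent to $\sum_{k\ge1}|\alpha_k^{(\lambda)}|^2=\lambda^3/(2-\lambda)$, where $\sum_k\alpha_k^{(\lambda)}w^k=2/(u+H(w))$. By (2.6), $\langle1,S^ke_{-1}\rangle=-\alpha_{k+1}^{(\lambda)}/\lambda^2$. So (2.2) and (4.1) give the exact order of the tail of that series, for each fixed $\lambda$:
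$$\sum_{k>n}|\alpha_k^{(\lambda)}|^2=\frac{\lambda^3}{2-\lambda}\|\widetilde T_ne_{-1}\|^2\asymp n^{-2(1-d)/(2-d)}.$$

## 5. Faster Convergence with Decreasing Step Sizes

Lowering a constant $\lambda$ improves the resolution $\ell$ but increases the term $1/(n\ell)$. That term is proportional to the size of the error at the start. This suggests lowering $\lambda$ gradually, as the error shrinks.

**Theorem 5.1 (Direct and inverse theorem).** *Let $0<s<1-d$, $0\le\beta\le1-d$ and $K>0$, and set*
$$\lambda_k=\frac{2K}{K+(k+1)^\beta}.$$
*If $\beta=1-d$, assume that $K\ge K_0$, where $K_0$ depends only on $d$, $C_\mu$ and $s$. Then for every $f\in L^2(\mu)$,*
$$\sup_{n\ge0}\,(n+1)^{s(1+\beta)/(2-d)}\,\|\widetilde T_nf\|\asymp\|f\|_{B^s},$$
*with constants depending also on $K$ and $\beta$.*

For $\beta=0$, this says that with any fixed $\lambda$ the error is $O(n^{-s/(2-d)})$ if and only if $f\in B^s$. For $\beta=1-d$, exactly the same targets are recovered with error $O(n^{-s})$.

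### 5.1 Two lemmas on variable step sizes

Write $y_n=U^{-n}\widetilde T_nf$ and $\epsilon_n=\|y_n\|$. Then $y_{n+1}=S_{\lambda_n}y_n$, and $\epsilon_n$ is nonincreasing. Put $u_{-1}=0$.

**Lemma 5.2.** *Suppose that $u_0\le\dots\le u_{n-1}$ and $\delta\le L(u_{n-1})$. Then*
$$\|\Pi_\delta y_n-D_{u_{n-1}}\cdots D_{u_0}\Pi_\delta f\|\lesssim\delta^{1-d}\sum_{k<n}(u_k-u_{k-1})\epsilon_k .$$

*Proof.* Let $v_k=\Pi_\delta\Psi_{u_{k-1}}^*y_k$, so that $v_0=\Pi_\delta f$. By (3.2), $v_{k+1}=D_{u_k}\Pi_\delta\Psi_{u_k}^*y_k$. Hence (3.3) gives
$$\|v_{k+1}-D_{u_k}v_k\|\lesssim\delta^{1-d}(u_k-u_{k-1})\epsilon_k .$$
The $D_{u_k}$ are contractions, so these errors add. Finally, $\|v_n-\Pi_\delta y_n\|\lesssim\delta^{1-d}u_{n-1}\epsilon_n$, and $u_{n-1}\epsilon_n$ is at most the sum in the statement. ∎

**Lemma 5.3.** *For any $\lambda,\lambda_0,\dots,\lambda_{m-1}\in(0,2)$,*
$$\|S_{\lambda_{m-1}}\cdots S_{\lambda_0}-S_\lambda^m\|\le\max_{k<m}\frac{|u_k-u|}{2\sqrt{u\,u_k}}.$$

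The proof is in Appendix B.

### 5.2 Proof of Theorem 5.1

**Step 1. A small parameter.** Here $u_k=(k+1)^\beta/K$. Put $a=(1+\beta)/(2-d)\le1$, and define
$$\ell_n=\bigl((n+1)u_n\bigr)^{-1/(2-d)}=K^{1/(2-d)}(n+1)^{-a},\qquad\tau_n=\ell_n^{1-d-s}\sum_{k\le n}(u_k-u_{k-1})\ell_k^s .$$
Since $\ell_k$ decreases, $u_n\ell_n^{1-d}\le\tau_n$. Since $u_k-u_{k-1}\le(k+1)^{\beta-1}/K$,
$$\tau_n\le K^{-1/(2-d)}(n+1)^{-a(1-d-s)}\sum_{k\le n}(k+1)^{\beta-1-as}.$$

If $\beta<1-d$, then $\tau_n\to0$, because $s<1-d$ and $\beta-a(1-d)=a-1<0$. If $\beta=1-d$, then $\tau_n\le K^{-1/(2-d)}/(1-d-s)$ for all $n$. Let $\tau>0$ be a small constant, to be chosen in terms of $d$ and $C_\mu$. In both cases, with a suitable $K_0$, we have $\tau_n\le\tau$ for all $n$ beyond some $n_*$.

Now suppose that $n\ge n_*$, that $\epsilon_k\le M\ell_k^s$ for $k\le n$, and that $R\ge1$ satisfies $R^{1-d}\tau\le\eta$. Then $R\ell_n\le L(u_n)$, and Lemma 5.2 gives
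$$\|\Pi_{R\ell_n}y_n-D_{u_{n-1}}\cdots D_{u_0}\Pi_{R\ell_n}f\|\le CR^{1-d}\tau M\ell_n^s.\tag{5.1}$$

**Step 2. Doubling the time.** For $n\le k\le2n$ we have $1\le u_k/u_n\le2$. By Lemma 5.3,
$$\|y_{2n+1}-S_{\lambda_n}^{n+1}y_n\|\le\frac{\epsilon_n}{2\sqrt2}.$$
Theorem 3.1 applies to $S_{\lambda_n}^{n+1}$ with resolution $\ell_n$. For $n\ge n_*$ it gives
$$\|S_{\lambda_n}^{n+1}y_n\|\le\|\Pi_{R\ell_n}y_n\|+\bigl(e^{-cR^{2-d}}+C\tau\bigr)\epsilon_n .$$
Note that $1/(2\sqrt2)<2/5$. Fixing $R$ large, and then taking $\tau$ small, we obtain
$$\epsilon_{2n+1}\le\tfrac25\epsilon_n+\|\Pi_{R\ell_n}y_n\|\qquad(n\ge n_*).\tag{5.2}$$

**Step 3. The direct estimate.** Let $n_j=2^j-1$ and $\kappa_j=\max_{i\le j}\epsilon_{n_i}/\ell_{n_i}^s$. We have $\ell_{n_{j+1}}^s\ge\ell_{n_j}^s/2$. By monotonicity, $\epsilon_k\le2\kappa_j\ell_k^s$ for all $k\le n_j$.

For $n_j\ge n_*$, combine (5.1), (5.2) and Proposition 2.5 to get
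$$\frac{\epsilon_{n_{j+1}}}{\ell_{n_{j+1}}^s}\le\Bigl(\frac45+4CR^{1-d}\tau\Bigr)\kappa_j+C'\|f\|_{B^s}.$$
Choose $\tau$ so that the bracket is at most $9/10$. Let $j_0$ be the first index with $n_{j_0}\ge n_*$. By induction, $\kappa_j\le\max\{\kappa_{j_0},10C'\|f\|_{B^s}\}$ for all $j$. Since $\kappa_{j_0}\le\ell_{n_{j_0}}^{-s}\|f\|$, this proves the upper bound.

**Step 4. The inverse estimate.** Suppose that $\epsilon_k\le M\ell_k^s$ for all $k$, and let $n\ge n_*$. On the range of $\Pi_{\ell_n}$, the diagonal entries of $D_{u_{n-1}}\cdots D_{u_0}$ have modulus at least $\exp(-\frac32nu_n\gamma_\xi)\gtrsim1$. So (5.1) with $R=1$ gives $\|\Pi_{\ell_n}f\|\lesssim M\ell_n^s$.

We also have $\|f\|\le M\ell_0^s$, $\ell_n\to0$ and $\ell_{n+1}\ge\ell_n/2$. Hence $\|\Pi_\delta f\|\lesssim M\delta^s$ for every $\delta>0$. Proposition 2.5 completes the proof. ∎

## 6. Lower Bounds for Step-Size Schedules

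The next theorem shows that the rate $n^{-s}$ is optimal. In each part one target defeats all the schedules in question, so the step sizes may even be chosen with knowledge of the target.

**Theorem 6.1.** *Let $0<s\le1$ and $n\ge2$.*

(i) *There is an $f$ with $\|f\|_{\mathrm{Lip}_s}\le1$ such that $\|\widetilde T_nf\|\gtrsim n^{-s}$ for every nonincreasing sequence $(\lambda_k)$ in $(0,2)$.*

(ii) *There is an $f$ with $\|f\|_{\mathrm{Lip}_s}\le1$ such that $\|\widetilde T_nf\|\gtrsim n^{-s}(\log n)^{-s/d}$ for every sequence $(\lambda_k)$ in $[0,2]$.*

*Proof of (i).* Apply Lemma 2.2(iii) with $\delta=c_0/n$, where $c_0$ is a small constant. Let $f=g_a$ with all $a_\xi=1$. By (2.12), it suffices to show that $\epsilon_n\ge\|f\|/4$.

Let $m$ be the number of indices $k<n$ with $u_k\le n^{1-d}$. These are the first $m$ indices. Lemmas 5.2 and 3.4(i) give
$$\|\Pi_ry_m\|\ge\bigl(e^{-Cc_0^{2-d}}-Cc_0^{1-d}\bigr)\|f\|\ge\tfrac12\|f\|$$
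if $c_0$ is small.

The remaining steps subtract a polynomial:
$$U^{n-m}y_n=y_m-p,\qquad p=\sum_{m\le k<n}\lambda_k\langle1,y_k\rangle e_{k-m}.$$
Since $\lambda_k^2=\lambda_k(2-\lambda_k)/u_k$, identity (2.2) gives $\|p\|_{H^2}^2\le n^{d-1}\|f\|^2$.

Let $J_x=\mathbb T\cap B(x,1/n)$. For any polynomial $q$ of degree at most $n$, the fundamental theorem of calculus gives
$$\sup_{J_x}|q|^2\lesssim n\int_{J_x}\bigl(|q|^2+n^{-2}|q'|^2\bigr)|dz|.$$
Integrating in $x$, we get $\int\sup_{J_x}|q|^2\,d\mu(x)\lesssim n^{1-d}\|q\|_{H^2}^2$. Applied to $p$ and $p'$, this yields
$$\|p\|\lesssim\|f\|,\qquad\omega(p,\rho)\lesssim\min\{1,n\rho\}\|f\|.$$
By (2.10), $\|\Pi_rp\|\le C(nr)^{1-d}\|f\|\le\|f\|/4$ for small $c_0$. Therefore $\epsilon_n\ge\|\Pi_r(y_m-p)\|\ge\|f\|/4$. ∎

*Proof of (ii).* Let $m=\lceil\log_2n\rceil+3$, so that $m!\ge4n$. Divide $\mathbb T$ into $7n$ equal arcs. At most $Cn^d$ of them meet $E$. Let $\mathcal P\subset L^2(\mu)$ consist of the functions that are polynomials of degree less than $m$ in the angle on each arc. Then $\dim\mathcal P\lesssim mn^d$. By Taylor's theorem, each $e_k$ with $0\le k<n$ lies within $1/m!$ of $\mathcal P$.

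Apply Lemma 2.2(iii) with $\delta=c_0/(nm^{1/d})$, taking $c_0$ so small that $\#Z_r\ge4\dim\mathcal P$. The condition $g_a\perp\mathcal P$ imposes at most $\#Z_r/2$ real linear equations on $a\in[-1,1]^{Z_r}$. At an extreme point of the resulting polytope, at least half of the coordinates are $\pm1$. For such a point, $f=g_a$ satisfies (2.12), and
$$|\langle f,e_k\rangle|\le\frac{\|f\|}{4n}\qquad(0\le k<n).$$

For any schedule, $f_n=\sum_{k<n}c_ke_k$ with $|c_k|\le2\|f\|$. Hence $|\langle f,f_n\rangle|\le\|f\|^2/2$, and so $\|f-f_n\|\ge\|f\|/2\asymp r^s$. Normalizing $f$ proves the claim. ∎

## 7. Conclusion and Future Directions

For an Ahlfors regular measure, the error of the Kaczmarz–Fourier expansion is governed by the gaps of the support. A small gap of length $\delta$ holds a component of the error that decays at a rate comparable to $\delta^{2-d}(2-\lambda)/\lambda$ per step. This gives the exponent $1/(2-d)$ for a fixed step size and explains why under-relaxation helps. Step sizes of order $k^{-(1-d)}$ reach the resolution $1/n$ after $n$ steps. For $s<1-d$ they attain the best possible exponent, although they do not minimize the regret.

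**Discussion and future work.** Three points are left open. At the single value $s=1-d$, the upper bound in Theorem 4.1 acquires a logarithm from (2.10), and we have not shown that it is needed. For $s\ge1-d$, Theorem 5.1 provides schedules with error $O(n^{-s'})$ for any given $s'<1-d$, but we do not know the optimal exponent. We also do not know whether the logarithm in Theorem 6.1(ii) can be removed. Beyond these, it would be natural to study multifractal measures, where the length of a gap no longer determines its decay rate.

## References

[1] S. Kwapień and J. Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces, *Studia Math.* 148 (2001), 75–86.

[2] J. E. Herr and E. S. Weber, Fourier series for singular measures, *Axioms* 6 (2017), no. 2, 7.

[3] A. G. Poltoratski, Boundary behavior of pseudocontinuable functions, *Algebra i Analiz* 5 (1993), 189–210.

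[4] H. Jeong, P. E. T. Jorgensen, H.-K. Kwon and M.-S. Song, Infinite-dimensional operator/block Kaczmarz algorithms: regret bounds and $\lambda$-effectiveness, arXiv:2511.07604.

[5] C. Camrud, E. Camrud, L. Przybylski and E. S. Weber, Stability of the Kaczmarz reconstruction for stationary sequences, arXiv:1906.08367.

[6] P. E. T. Jorgensen, M.-S. Song and J. F. Tian, Use of operator defect identities in multi-channel signal plus residual-analysis via iterated products and telescoping energy-residuals: applications to kernels in machine learning, arXiv:2601.18080.

[7] C. Berner, J. E. Herr and P. E. T. Jorgensen, Frame properties of effective stationary sequences, arXiv:2611.03358.

[8] P. Ahern, The mean modulus and the derivative of an inner function, *Indiana Univ. Math. J.* 28 (1979), 311–347.

[9] D. N. Clark, One dimensional perturbations of restricted shifts, *J. Analyse Math.* 25 (1972), 169–191.

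[10] B. Simon, Spectral analysis of rank one perturbations and applications, *CRM Proc. Lecture Notes* 8 (1995), 109–149.

[11] A. Jonsson and H. Wallin, *Function Spaces on Subsets of $\mathbb R^n$*, Harwood, 1984.

[12] T. Kato, On the adiabatic theorem of quantum mechanics, *J. Phys. Soc. Japan* 5 (1950), 435–439.

[13] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

## Appendix A. The Proof of Lemma 2.2

**(i)** Consider a gap $\{e^{it}:a<t<b\}$ of length $g=b-a$. On it,
$$-iH(e^{it})=\int\cot\frac{t-\phi}2\,d\mu(e^{i\phi})$$
is strictly decreasing in $t$. Let $t=a+h$ with $0<h\le g/8$.

The arc $a-h\le\phi\le a$ has mass $\gtrsim h^d$, so it contributes $\gtrsim h^{d-1}$ to the integral. The integrand is negative only at points of $E$ whose arc distance from $e^{it}$ is at least $g/2$. By (2.4), these contribute at most $Cg^{d-1}$ in absolute value. Hence the integral is positive for $h\le cg$. By symmetry it is negative within $cg$ of $b$. So the gap contains exactly one zero $\xi$, and $\delta_\xi\asymp g$.

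Next, $\|k_\xi\|^2\asymp\delta_\xi^{d-2}$. The upper bound is (2.4), and the lower bound comes from the disc of radius $\delta_\xi$ about a nearest point of $E$. Finally,
$$\xi H'(\xi)=\int\frac{2z\xi}{(z-\xi)^2}\,d\mu(z)=-2\|k_\xi\|^2.$$

**(ii)** The shorter arc between two distinct zeros meets $E$, so $|\xi-\xi'|\ge\delta_\xi$. Thus $Z_r$ is $r/2$-separated, and the discs $B(\xi,2r)$ have bounded overlap. Each contains a disc of radius $r$ centered on $E$, so it has mass $\gtrsim r^d$. It follows that
$$\#\bigl(Z_r\cap B(w,\rho)\bigr)\lesssim(\rho/r)^d\qquad(\rho\ge r/8).$$
Summing over dyadic annuli gives (2.8), since $p>d$. Taking $\rho=2$ gives $\#Z_r\lesssim r^{-d}$.

**(iii)** For $\rho\le1$, a maximal $\rho$-separated subset of $E$ has $\asymp\rho^{-d}$ points. So the $\rho$-neighborhood of $E$ in $\mathbb T$ has length $\asymp\rho^{1-d}$. In particular $E$ is Lebesgue null, and (i) gives
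$$\sum_{\xi\in Z}\min\{\delta_\xi,\rho\}\asymp\rho^{1-d}.$$
Since $\#Z_r\lesssim r^{-d}$, the zeros with $\delta_\xi\notin[\rho/R,R\rho]$ contribute at most $C(R^{d-1}+R^{-d})\rho^{1-d}$. For a large fixed $R$, there are therefore $\gtrsim\rho^{-d}$ zeros with $\delta_\xi\in[\rho/R,R\rho]$. They lie in boundedly many classes $Z_r$. Take $\rho=\delta/(2R)$ and choose the most populous of these classes. ∎

## Appendix B. The Proof of Lemma 5.3

Let $y_k=S_{\lambda_{k-1}}\cdots S_{\lambda_0}f$ and $v_k=y_k-S_\lambda^kf$. Put $p=\langle1,v_k\rangle$ and $q=(\lambda_k-\lambda)\langle1,y_k\rangle$. Then $v_{k+1}=U^{-1}(v_k-\lambda p-q)$, so
$$\|v_{k+1}\|^2-\|v_k\|^2=|(1-\lambda)p-q|^2-|p|^2\le\frac{|q|^2}{\lambda(2-\lambda)}.$$
The inequality is Cauchy–Schwarz, using $(1-\lambda)^2+\lambda(2-\lambda)=1$.

Substitute $\lambda=2/(1+u)$ and $\lambda_k=2/(1+u_k)$, and use (2.2). The right side becomes
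$$\frac{(u_k-u)^2}{4u\,u_k}\bigl(\|y_k\|^2-\|y_{k+1}\|^2\bigr).$$
Summing over $k<m$, with $v_0=0$, proves the lemma. ∎
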